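# Proximal Dynamical Systems for Weakly Monotone Lipschitz-Type Equilibrium Problems: A Characterization, and Systems Without Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which dynamical systems arise from the proximal mapping of an equilibrium problem in a Hilbert space. First, we prove that a self-mapping of a closed convex set is the proximal mapping of a weakly monotone bifunction of Lipschitz type if and only if its displacement satisfies a scale-invariant Hölder inequality of exponent 1/2. Then, for unconstrained problems, we characterize the systems generated by strongly monotone bifunctions of Lipschitz type, and those generated by strongly pseudo-monotone ones with a Lipschitz diagonal gradient. Finally, we show that the hypotheses under which these systems are known to converge exponentially do not make them well posed. Uniqueness of trajectories can fail in the plane. Every infinite-dimensional Hilbert space carries a strongly monotone bifunction of Lipschitz type whose system has no trajectory except the equilibrium, whatever the parameters.

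**Keywords** Equilibrium problem · Dynamical system · Proximal mapping · Lipschitz-type condition · Well-posedness

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem (EP) for a bifunction $f$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. Optimization problems, variational inequalities and Nash games can all be written in this way [1,2]. Many methods for EPs are built on the proximal mapping

$$\psi_\lambda(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad\lambda>0,\tag{1}$$

whose fixed points are the solutions [3].

Vuong and Strodiot [4] associated with this mapping the dynamical system

$$\dot x(t)=\rho\big(\psi_\lambda(x(t))-x(t)\big),\qquad\rho>0.\tag{2}$$

They assumed that $f$ is strongly pseudo-monotone with modulus $\gamma$ and of Lipschitz type with constant $L$. For $\lambda<2\gamma/L^2$, they proved that every trajectory converges exponentially. Second-order and finite-time variants followed [5,6].

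For a Lipschitz variational inequality, $\psi_\lambda$ is Lipschitz and (2) is well posed. For a general bifunction, the analysis in [4] controls the distance from $\psi_\lambda(x)$ to the solution, and the existence of trajectories is not examined. The mapping is known to be a contraction under strong monotonicity and a stronger Lipschitz condition [7,8]. Two basic questions remain: which mappings have the form (1), and does (2) have trajectories? For convex functions and monotone operators, the counterparts of the first question were answered by Moreau [9] and Minty [10].

We answer the first question for Lipschitz-type bifunctions that are weakly monotone, a class containing all the monotone ones. A mapping $\psi:C\to C$ has the form (1) for such a bifunction exactly when $p(x)=x-\psi(x)$ satisfies

$$\|p(x)-p(x')\|^2\le K\|x-x'\|\big(\|x-x'\|+\|p(x)\|+\|p(x')\|\big)\tag{3}$$

for some $K$ (Theorem 3.1). When $C=H$, strong monotonicity adds one condition: the field must make a uniformly acute angle with the negative of a Lipschitz strongly monotone operator of comparable size (Theorem 4.1).

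The answer to the second question is negative. For any $0<\gamma<L$ and any infinite-dimensional $H$, we give an explicit strongly monotone bifunction with these constants for which (2) has no nonconstant solution on any time interval, for any $\lambda$ and $\rho$ (Theorem 5.2). In finite dimension at least two, trajectories exist for monotone bifunctions but need not be unique. The discrete convergence results and the error bounds of [4] are not affected.

Some of the ingredients are classical. The necessity of (3) is a form of the square-root stability of minimizers [11], and the converse uses the extension techniques of Kirszbraun and McShane [12]. The failure of Peano's theorem in infinite dimension goes back to Dieudonné [13] and Godunov [14]. Shkarin [15] and Hájek and Johanis [16] constructed equations with no solutions at all. Our example belongs to this tradition. Its new feature is that the field comes, for all $\lambda$ at once, from a bifunction satisfying the hypotheses of [4]. Other evolutions associated with bifunctions are studied in [17,18].

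Section 2 contains definitions and auxiliary facts. The proximal mappings are characterized in Sect. 3, and the strongly monotone and strongly pseudo-monotone systems in Sect. 4. Section 5 treats existence and uniqueness of trajectories.

## 2 Preliminaries

A *bifunction* is a function $f:C\times C\to\mathbb R$ such that $f(x,x)=0$ and $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$. The point $z=\psi_\lambda(x)$ satisfies

$$\langle x-z,y-z\rangle\le\lambda\big(f(x,y)-f(x,z)\big)\qquad\forall y\in C.\tag{4}$$

A bifunction is called

(a) *of Lipschitz type* with constant $L$ [19], if
$$f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\|y-z\|\qquad\forall x,y,z\in C;\tag{5}$$

(b) *weakly monotone* with constant $L$, if $f(x,y)+f(y,x)\le L\|x-y\|^2$;

(c) *strongly monotone* with modulus $\gamma>0$, if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$;

(d) *strongly pseudo-monotone* with modulus $\gamma>0$, if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

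Property (c) implies (b) and (d). An operator $A$ has property (c) or (d) when $\langle A(x),y-x\rangle$ has it. A *trajectory* of (2) is a $C^1$ solution with values in $C$, defined on a nondegenerate interval.

**Definition 2.1** A mapping $p:C\to H$ is *relatively Hölder* if (3) holds for some $K\ge1$ and all $x,x'\in C$.

This property is preserved when $p$ is multiplied by a constant. When two points $x,x'$ are compared, we write $d=\|x-x'\|$, $p=p(x)$, $p'=p(x')$, and similarly for other mappings.

**Remark 2.1** Let $\Delta=\|p-p'\|$. Insert $\|p\|+\|p'\|\le2\min\{\|p\|,\|p'\|\}+\Delta$ in (3) and use $2Kd\Delta\le\Delta^2+K^2d^2$. This gives

$$\|p-p'\|^2\le4K^2d\,\big(d+\min\{\|p\|,\|p'\|\}\big).\tag{6}$$

Hence $p$ is continuous and has at most linear growth. Moreover, $\|p(x)\|\le2K\|x-x^*\|$ whenever $p(x^*)=0$.

We shall use three known results.

**(F1)** A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant (Kirszbraun's theorem [12]).

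**(F2)** Let $f$ be a bifunction with $f(x,y)+f(y,x)\le0$ and $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in C$. For every $\tau>0$ and $x\in H$, there is a unique $w\in C$ with $\tau f(w,y)\ge\langle x-w,y-w\rangle$ for all $y\in C$ [1,20].

**(F3)** A Lipschitz, strongly pseudo-monotone operator $A:H\to H$ has a zero [21].

The next lemma is our tool for verifying (5). Local Lipschitz constants on $C\times C$ refer to the sum of the two norms.

**Lemma 2.1** *Let $F:C\to H$ be $\ell$-Lipschitz. Let $q:C\times C\to[0,\infty[$ be locally Lipschitz, with $q(x,x)=0$. Suppose that its local Lipschitz constant is at most $c\|y-x\|$ at every point where $q(x,y)>0$. Then $f(x,y)=\langle F(x),y-x\rangle+q(x,y)$ satisfies* (a) *and* (b) *with $L=\ell+2c$.*

*Proof* Along a segment, the derivative of $q$ vanishes almost everywhere on $\{q=0\}$. Integration therefore gives

$$|q(x,y)-q(x',y')|\le c\max\{\|y-x\|,\|y'-x'\|\}\big(\|x-x'\|+\|y-y'\|\big).$$

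If $\|y-z\|\le\|x-y\|$, then $q(x,z)-q(x,y)\le2c\|x-y\|\|y-z\|$. Otherwise the same bound holds for $q(x,z)-q(y,z)$. Since $q\ge0$, it satisfies (5) with constant $2c$. Also, $q(x,y)\le c\|x-y\|^2$. The term $\langle F(x),y-x\rangle$ satisfies (a) and (b) with constant $\ell$. ∎

## 3 A Characterization of the Proximal Mapping

We start with the necessary condition.

**Proposition 3.1** *Let $f$ be weakly monotone and of Lipschitz type, both with constant $L$. Then $p(x)=x-\psi_\lambda(x)$ satisfies* (3) *with $K=1+\lambda L$.*

*Proof* Let $z=\psi_\lambda(x)$ and $z'=\psi_\lambda(x')$. Apply (4) at $x$ with $y=z'$ and at $x'$ with $y=z$. The sum of the two inequalities is

$$\|p-p'\|^2-\langle p-p',x-x'\rangle\le\lambda\big(f(x,z')-f(x',z')+f(x',z)-f(x,z)\big).\tag{7}$$

By (5),

$$f(x,z')-f(x',z')\le f(x,x')+Ld\|p'\|,\qquad f(x',z)-f(x,z)\le f(x',x)+Ld\|p\|.$$

So the right-hand side of (7) is at most $\lambda Ld(d+\|p\|+\|p'\|)$. Finally, $\langle p-p',x-x'\rangle\le d(\|p\|+\|p'\|)$. ∎

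For the converse, we build a bifunction from two pieces. Near the diagonal it is the linear bifunction of a Lipschitz approximation of $p$. Away from the diagonal it is a convex envelope that places the minimizer at the prescribed point.

**Lemma 3.1** *Let $p$ satisfy* (3) *and let $0<\varepsilon<1$. There is a $16K^2/\varepsilon$-Lipschitz mapping $A:C\to H$ with $\|A(x)-p(x)\|\le\varepsilon\|p(x)\|$ for all $x\in C$.*

*Proof* Put $\delta=\varepsilon^2/(32K^2)$. By Zorn's lemma, there is a maximal set $D\subset C$ whose distinct points satisfy $d\ge\delta\min\{\|p\|,\|p'\|\}$. By (6), $p$ is Lipschitz on $D$ with constant $\ell=K\sqrt{8/\delta}=16K^2/\varepsilon$. Let $A$ be an extension of $p|_D$ given by (F1).

If $x\notin D$, maximality gives $x'\in D$ with $d<\delta\|p(x)\|$. Using (6) again,

$$\|A(x)-p(x)\|\le\ell d+\|p-p'\|\le2K\sqrt{8\delta}\,\|p(x)\|=\varepsilon\|p(x)\|.\qquad∎$$

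**Lemma 3.2** *Let $s:C\to[0,\infty[$ be Lipschitz, and let $g:C\to H$ satisfy*

$$\|g\|\le Us,\qquad\|g-g'\|^2\le Kd\,(d+s+s').$$

*There is a Lipschitz function $E:C\times H\to\mathbb R$, convex in its second variable, such that*

$$s(x)E(x,v)+\tfrac12\|v\|^2\ge\tfrac12\|v+g(x)\|^2,\quad\text{with equality at }v=-g(x),\tag{8}$$

$$|E(x,v)|\le U\|v\|+\tfrac12U^2s(x)\quad\text{whenever }s(x)>0.\tag{9}$$

*Proof* If $s\equiv0$, take $E=0$. Otherwise, put $u=g/s$ on $\{s>0\}$, so that $\|u\|\le U$. We claim that, for some $M$,

$$s\|u-u'\|^2\le2Md\qquad\text{on }\{s>0\}.\tag{10}$$

If $d\ge s$, the left-hand side is at most $4U^2d$. Let $d<s$, and let $\ell$ be the Lipschitz constant of $s$. Then $s'\le(1+\ell)s$ and $s(u-u')=g-g'+(s'-s)u'$. Hence

$$s^2\|u-u'\|^2\le\big(2K(3+\ell)+2U^2\ell^2\big)sd,$$

which proves the claim.

Define

$$E(x,v)=\sup_{x':\,s(x')>0}\Big\{\langle u(x'),v\rangle+\tfrac12s(x)\|u(x')\|^2-M\|x-x'\|\Big\}.$$

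The functions inside the supremum are affine in $v$ and uniformly Lipschitz in $(x,v)$. They are bounded above by $U\|v\|+\frac12U^2s(x)$. Thus $E$ is finite, Lipschitz, and convex in $v$. The choice $x'=x$ gives the lower bound in (9).

If $s(x)=0$, then $g(x)=0$ and (8) is trivial. If $s=s(x)>0$, then

$$sE(x,v)+\tfrac12\|v\|^2=\sup_{x'}\Big\{\tfrac12\|v+su(x')\|^2-Ms\|x-x'\|\Big\}.$$

Taking $x'=x$ gives the inequality in (8). At $v=-su(x)$, every term in the supremum is nonpositive by (10), so equality holds. ∎

**Proposition 3.2** *Let $p:C\to H$ be relatively Hölder, with $x-p(x)\in C$ for all $x\in C$. Let $A:C\to H$ be Lipschitz, and suppose that*

$$\langle A(x),p(x)\rangle\ge\beta\|A(x)\|^2,\qquad\|p(x)\|\le U\|A(x)\|,$$

*where $0<\beta\le U$. Put $\Lambda=2U^2/\beta$. There is a weakly monotone bifunction of Lipschitz type*

$$f(x,y)=\Lambda\langle A(x),y-x\rangle+q(x,y)$$

*such that $\psi_1(x)=x-p(x)$ and*

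$$0\le q(x,y)\le\frac{4\Lambda}{\beta}\|y-x\|^2,\qquad q(x,y)>0\ \Longrightarrow\ \|A(x)\|<\frac8\beta\|y-x\|.\tag{11}$$

*Proof* Apply Lemma 3.2 with $g=p$ and $s=\|A\|$. Writing $v=y-x$ and $s=s(x)$, define

$$f(x,y)=\max\big\{\Lambda\langle A(x),v\rangle,\ sE(x,v)-U^2s^2\big\}.$$

This function is convex and Lipschitz in $y\in H$, hence subdifferentiable.

By (8), we have $f(x,y)+\frac12\|v\|^2\ge\frac12\|v+p\|^2-U^2s^2$. At $v=-p$ the second term of the maximum gives equality. The first term is no larger there, because

$$-\Lambda\langle A,p\rangle+\tfrac12\|p\|^2\le-2U^2s^2+\tfrac12U^2s^2\le-U^2s^2.$$

Thus $x-p(x)$ is the unique minimizer in (1) for $\lambda=1$.

Next, $q=\big(sE-U^2s^2-\Lambda\langle A,v\rangle\big)_+$, which vanishes when $s=0$. For $s>0$, inequality (9) and $\Lambda\ge U$ give

$$sE-U^2s^2-\Lambda\langle A,v\rangle\le2\Lambda s\|v\|-\tfrac14\Lambda\beta s^2.$$

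This implies (11), and in particular $f(x,x)=0$.

The function $q$ is locally Lipschitz. Where $q>0$, the product rule and (9) bound its local Lipschitz constant by a fixed multiple of $s+\|v\|$. By (11), this is at most a fixed multiple of $\|v\|$. Lemma 2.1 completes the proof. ∎

We can now state the main result of this section.

**Theorem 3.1** *Let $\lambda>0$ and $\psi:C\to C$. The following are equivalent:*

(i) *$\psi=\psi_\lambda$ for some weakly monotone bifunction of Lipschitz type;*

(ii) *the mapping $p(x)=x-\psi(x)$ is relatively Hölder.*

*Proof* Proposition 3.1 shows that (i) implies (ii). Assume (ii), and take $A$ from Lemma 3.1 with $\varepsilon=1/2$. Then $\frac12\|p\|\le\|A\|\le\frac32\|p\|$ and

$$\langle A,p\rangle\ge\tfrac12\|p\|^2\ge\tfrac29\|A\|^2.$$

Apply Proposition 3.2 with $\beta=2/9$ and $U=2$, and divide the resulting bifunction by $\lambda$. ∎

**Remark 3.1** Antipin's condition [22] reads

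$$|f(x,y)-f(x,z)-f(x',y)+f(x',z)|\le L\|x-x'\|\|y-z\|.$$

It implies (a) and (b). The left-hand side of (7) equals $\|z-z'\|^2-\langle z-z',x-x'\rangle$, so under this condition $\psi_\lambda$ is $(1+\lambda L)$-Lipschitz. By Theorem 3.1, passing to (a) and (b) replaces Lipschitz continuity by (3) and by nothing stronger.

## 4 Strongly Monotone and Strongly Pseudo-monotone Systems

In this section $C=H$. A field $T:H\to H$ is *generated* by $f$ if $T(x)=\rho(\psi_\lambda(x)-x)$ for some $\lambda,\rho>0$. A *guide* of $T$ is a Lipschitz operator $A:H\to H$ such that, for some $c\in\,]0,1]$,

$$-\langle A(x),T(x)\rangle\ge c\big(\|A(x)\|^2+\|T(x)\|^2\big)\qquad\forall x\in H.$$

We call $f$ *regular* if each $f(x,\cdot)$ is Gâteaux differentiable at $x$ and this diagonal gradient is a Lipschitz function of $x$.**Theorem 4.1** *Let $T:H\to H$.*

(i) *$T$ is generated by a strongly monotone bifunction of Lipschitz type if and only if it is relatively Hölder and has a strongly monotone guide.*

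(ii) *$T$ is generated by a regular, strongly pseudo-monotone bifunction of Lipschitz type if and only if it is relatively Hölder and has a strongly pseudo-monotone guide.*

*Proof* For necessity, we replace $f$ by $\lambda f$ and so assume $\lambda=1$. Write $z=\psi_1(x)$ and $p=x-z=-T(x)/\rho$.

*Necessity in* (i). The field is relatively Hölder by Proposition 3.1. By (5) and monotonicity,

$$f(x',y)\le-f(x,x')+f(x,y)+L\|x'-x\|\|x-y\|.$$

Since $f(x,\cdot)$ is lower semicontinuous, $f(\cdot,y)$ is upper semicontinuous. Hence (F2) applies. Take $\tau=1/L^2$, let $w$ be the corresponding point, and put $A(x)=a=x-w$.

Adding the inequalities of (F2) for $x$ and $x'$ gives $\langle a-a',w-w'\rangle\ge\tau\gamma\|w-w'\|^2$. Therefore

$$\langle a-a',x-x'\rangle\ge\|a-a'\|^2+\tau\gamma\|w-w'\|^2\ge\tfrac12\min\{1,\tau\gamma\}\,d^2.$$

So $A$ is nonexpansive and strongly monotone.

Now use (F2) with $y=z$ and (4) with $y=w$. Since $z-w=a-p$, we obtain

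$$\langle L^2a-p,\,a-p\rangle\le f(w,z)+f(x,w)-f(x,z)\le L\|a\|\|p\|.$$

The last step uses (5) for the triple $(w,x,z)$, together with monotonicity. It follows that

$$(1+L^2)\langle a,p\rangle\ge\tfrac12\big(L^2\|a\|^2+\|p\|^2\big),$$

and $A$ is a guide.

*Necessity in* (ii). Let $A$ be the diagonal gradient, with Lipschitz constant $\ell$. Convexity gives $\langle A(x),y-x\rangle\le f(x,y)$, so $A$ inherits strong pseudo-monotonicity from $f$. For $y_t=y+t(y-x)$ with $t>0$, convexity and (5) give

$$tf(x,y)\le f(x,y_t)-f(x,y)\le f(y,y_t)+Lt\|x-y\|^2.$$

Dividing by $t$ and letting $t\downarrow0$, we get $f(x,y)\le\langle A(y),y-x\rangle+L\|x-y\|^2$. Thus $f$ is weakly monotone with constant $\ell+2L$, and Proposition 3.1 applies.

By (4) with $y=x$, we have $\|p\|^2\le-f(x,z)\le\langle A(x),p\rangle$. By (4) and (5),

$$\langle p,y-z\rangle\le f(z,y)+L\|p\|\|y-z\|.$$

Letting $y\to z$ along rays gives $\|p-A(z)\|\le L\|p\|$. Hence $\|A(x)\|\le(1+L+\ell)\|p\|$, and $A$ is a guide.

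*Sufficiency.* Let $A$ be an $\ell$-Lipschitz guide with modulus $\gamma_0$. Apply Proposition 3.2 to $p=-T/\rho$, with $\beta=c/\rho$ and $U=1/(c\rho)$. The resulting $f$ generates $T$, and it is regular by (11). We can make $\beta$ as large as we wish by decreasing $\rho$.

If $A$ is strongly monotone, then (11) gives

$$f(x,y)+f(y,x)\le-\Lambda(\gamma_0-8/\beta)\|x-y\|^2,$$

which proves (i).

Let $A$ be strongly pseudo-monotone, and let $x^*$ be a zero given by (F3). Then $\langle A(y),y-x^*\rangle\ge\gamma_0\|y-x^*\|^2$ for every $y$. Suppose that $f(x,y)\ge0$, and put $r=\|x-y\|$.

If $q(x,y)=0$, then $\langle A(x),y-x\rangle\ge0$, so $\langle A(y),y-x\rangle\ge\gamma_0r^2$. If $q(x,y)>0$, then $\|x-x^*\|\le\|A(x)\|/\gamma_0\le\varepsilon r$, where $\varepsilon=8/(\beta\gamma_0)$. For large $\beta$, this gives

$$\langle A(y),y-x\rangle\ge\big(\gamma_0(1-\varepsilon)^2-\ell\varepsilon(1+\varepsilon)\big)r^2\ge\tfrac12\gamma_0r^2.$$

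In both cases $f(y,x)\le-\Lambda(\gamma_0/2-4/\beta)r^2$, which proves (ii). ∎

The proof of [4, Theorem 3.2] shows that the distance to the solution decreases at a fixed exponential rate. Theorem 4.1 provides a converse.

**Corollary 4.1** *Suppose that $T(x^*)=0$ and $\langle T(x),x-x^*\rangle\le-\eta\|x-x^*\|^2$ on $H$, with $\eta>0$. Then $T$ is generated by a strongly monotone bifunction of Lipschitz type if and only if it is relatively Hölder.*

*Proof* If $T$ is relatively Hölder, Remark 2.1 shows that $A(x)=x-x^*$ is a guide. Apply Theorem 4.1(i). ∎

For an unconstrained, Lipschitz, strongly monotone variational inequality, (2) converges for every $\lambda$. For bifunctions, arbitrary Hölder dynamics can occur once $\lambda$ is unrestricted.

**Corollary 4.2** *Let $V$ be a bounded $\frac12$-Hölder field on a Hilbert space $H_0$, and let $J$ be the rotation of $\mathbb R^2$ by a right angle. There are a strongly monotone bifunction of Lipschitz type on $\mathbb R^2\times H_0$ and numbers $\lambda,\rho,\nu>0$ such that* (2) *reads*

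$$\dot w=-\nu Jw,\qquad\dot\xi=V(\xi)$$

*on the set $S=\{(w,\xi):\|w\|=1,\ \|\xi\|\le1\}$.*

*Proof* Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $S$ and supported in $\{\frac12\le\|w\|\le2,\ \|\xi\|\le2\}$. Put

$$A(w,\xi)=(w+\nu Jw,\ \xi),\qquad G=\chi\cdot(w,\ \xi+V(\xi)),\qquad T=-A+G.$$

The operator $A$ is strongly monotone, and $\|A\|\ge\nu/2$ on the support of $\chi$. For large $\nu$ we have $\|G\|\le\frac12\|A\|$ everywhere, so $A$ is a guide. The field $G$ is $\frac12$-Hölder, and $\|T\|\ge\nu/4$ on its support. Hence $T$ is relatively Hölder, and Theorem 4.1(i) applies. ∎

The preceding results do not keep $\lambda$ below $2\gamma/L^2$. The next one shows that the Hölder freedom persists in that range, since $\lambda$ is arbitrary and the constants are almost preserved.

**Theorem 4.2** *Let $F:H\to H$ be $L_0$-Lipschitz and strongly monotone with modulus $\gamma_0$. Let $g:H\to H$ satisfy*

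$$\|g\|\le\|F\|,\qquad\|g-g'\|^2\le Kd\,(d+\|F\|+\|F'\|).$$

*Fix $0<\gamma<\gamma_0$, $L>L_0$ and $\lambda>0$. For every sufficiently small $\varepsilon>0$, there is a bifunction, strongly monotone with modulus $\gamma$ and of Lipschitz type with constant $L$, such that*

$$\psi_\lambda(x)=x-\lambda F(x)-\varepsilon g(x).$$

*Proof* Below, $c$ denotes constants independent of $\varepsilon\le1$. Put $P=\lambda F$, $s=\|P\|$, $p=P+\varepsilon g$ and $\theta=\sqrt\varepsilon$. Take $E$ from Lemma 3.2, and set $E_\varepsilon(x,v)=\varepsilon^2E(x,v/\varepsilon)$. This function is $c\varepsilon$-Lipschitz and satisfies (8) with $\varepsilon g$ in place of $g$. When $s>0$, it also satisfies $|E_\varepsilon(x,v+P)|\le c\varepsilon(\|v\|+s)$. With $v=y-x$, define

$$\lambda f(x,y)=\max\Big\{(1+\theta)\langle P,v\rangle,\ \langle P,v\rangle+sE_\varepsilon(x,v+P)-\tfrac\theta2s^2\Big\}.$$

By (8), the second term plus $\frac12\|v\|^2$ is at least $\frac12\|v+p\|^2-\frac{1+\theta}2s^2$, with equality at $v=-p$. At that point, the first term plus $\frac12\|v\|^2$ is at most $-(\frac12+\theta-c\varepsilon)s^2$. For small $\varepsilon$, this does not exceed $-\frac{1+\theta}2s^2$. Hence $\psi_\lambda(x)=x-p(x)$.

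Let $q=\lambda f-(1+\theta)\langle P,v\rangle$. For small $\varepsilon$,

$$0\le q\le\theta\big(2s\|v\|-\tfrac14s^2\big)_+\le4\theta\|v\|^2.$$

Where $q>0$ we have $0<s<8\|v\|$, and the local Lipschitz constant of $q$ is at most $c\theta\|v\|$. By Lemma 2.1, $f$ is of Lipschitz type with constant $(1+\theta)L_0+2c\theta/\lambda$. It is strongly monotone with modulus $(1+\theta)\gamma_0-8\theta/\lambda$. These constants tend to $L_0$ and $\gamma_0$ as $\varepsilon\to0$. ∎

## 5 Existence and Uniqueness of Trajectories

We first record the positive result in finite dimension.

**Theorem 5.1** *Let $\dim H<\infty$, and let $f$ be weakly monotone and of Lipschitz type. Every $x_0\in C$ is the initial point of a trajectory of* (2) *on $[0,\infty[$. This trajectory is unique if $\dim H=1$.*

*Proof* Let $P_C$ be the projection onto $C$. By Proposition 3.1 and Remark 2.1, the field $\rho(\psi_\lambda(P_Cx)-x)$ is continuous and has linear growth. Peano's theorem gives a global solution. It stays in $C$, because

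$$x(t)=e^{-\rho t}x_0+\int_0^t\rho e^{-\rho(t-\tau)}\psi_\lambda(P_Cx(\tau))\,d\tau.$$

In dimension one, separation of variables gives local uniqueness away from equilibria. At an equilibrium, uniqueness follows from Remark 2.1 and Gronwall's inequality. ∎

Neither restriction on the dimension can be removed, even for problems whose ratio $L/\gamma$ is arbitrarily close to one.

**Theorem 5.2** *Let $0<\gamma<L$, $\dim H\ge2$ and $C=H$. There is a bifunction $f$ that is strongly monotone with modulus $\gamma$, of Lipschitz type with constant $L$, and Lipschitz on bounded sets, such that each $f(x,\cdot)$ has a Lipschitz gradient and the following holds for all $\lambda,\rho>0$.*

(i) *If $\dim H<\infty$, then* (2) *has two different trajectories with the same initial point. Near this point, $\psi_\lambda$ is not Hölder continuous with any exponent larger than $1/2$.*

(ii) *If $\dim H=\infty$, the only trajectory of* (2) *on any interval is the constant one at the solution of the EP.*

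Both examples come from one formula. Let $(e_k)$ be a finite or infinite orthonormal sequence, and write $x_k=\langle x,e_k\rangle$. Take $b\in H$ with $b_k\ge0$, and functions $h_k:H\to[0,\infty[$ such that

$$\sum_kh_k(x)^2\le5,\qquad\sum_k\big|h_k(x)^2-h_k(x')^2\big|\le5\|x-x'\|.\tag{12}$$

Define

$$Q(x,y)=\sum_kh_k(x)^2\tanh\frac{y_k}{h_k(x)},\qquad\omega(v)=1-e^{-\|v\|^2},$$

where terms with $h_k(x)=0$ are zero. For $0<\delta<1/4$ and $\varepsilon=\delta/20$, put

$$f(x,y)=\langle x-b,y-x\rangle+\delta\|y-x\|^2-\varepsilon\,\omega(y-x)\,Q(x,y).\tag{13}$$

**Lemma 5.1** *The function* (13) *is a bifunction with the continuity and differentiability properties stated in Theorem 5.2. It is strongly monotone with modulus $1-4\delta$ and of Lipschitz type with constant $1+6\delta$, and its EP has the solution $b$. For all $\lambda,r>0$, there are $c_1,c_2>0$, independent of $k$ and $x$, such that*

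$$\|x-b\|\ge r\ \text{ and }\ |x_k|\le c_1h_k(x)\quad\Longrightarrow\quad\langle\psi_\lambda(x)-x,e_k\rangle\ge c_2\big(b_k+h_k(x)\big).\tag{14}$$

*Proof* Write $\sigma=\tanh$. For $\phi(a,t)=a\,\sigma(t/\sqrt a)$ and $\tau=t/\sqrt a$, we have

$$|\partial_a\phi|=\big|\sigma(\tau)-\tfrac12\tau\sigma'(\tau)\big|\le1,\qquad\partial_t\phi=\sqrt a\,\sigma'(\tau),\qquad|\partial_t^2\phi|\le1.$$

By (12), it follows that $|Q|\le5$ and $\|\nabla_yQ\|\le5$. Moreover, $Q$ is $5$-Lipschitz in $x$, and $\nabla_yQ$ is $1$-Lipschitz in $y$. We also have

$$\omega(v)\le\min\{1,\|v\|,\|v\|^2\},\qquad\|\nabla\omega(v)\|\le\min\{1,2\|v\|\},$$

and $\nabla\omega$ is $2$-Lipschitz. Thus $\nabla_y(\omega Q)$ is $21$-Lipschitz in $y$. Since $21\varepsilon<2\delta$, the function $f(x,\cdot)$ is convex.

Put $v=y-x$. The function $q=\delta\|v\|^2-\varepsilon\omega Q$ satisfies $0\le q\le2\delta\|v\|^2$, and its local Lipschitz constant is at most $(2\delta+15\varepsilon)\|v\|\le3\delta\|v\|$. Together with Lemma 2.1, this gives the stated constants. It also gives $f(b,\cdot)\ge0$.

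Now let $z=\psi_\lambda(x)$ and $v=z-x$. The optimality condition in (1) reads

$$Dv=b-x+\varepsilon\,\omega(v)\nabla_yQ(x,z),\tag{15}$$

where

$$D=\lambda^{-1}+2\delta-2\varepsilon e^{-\|v\|^2}Q(x,z)\in[\lambda^{-1}+\delta,\ \lambda^{-1}+3\delta].$$

Hence $\|x-b\|\le(\lambda^{-1}+4\delta)\|v\|$. So $\|x-b\|\ge r$ implies $\omega(v)\ge\omega_0$ for some $\omega_0\in\,]0,1]$ independent of $x$. Put $c_1=\frac12\varepsilon\omega_0\sigma'(4/\delta)\le\frac14$, and assume $|x_k|\le c_1h_k$. The $k$th coordinate of (15) is

$$Dv_k=b_k-x_k+\varepsilon\,\omega(v)\,h_k\,\sigma'(z_k/h_k).$$

If $h_k\le b_k$, then $Dv_k\ge b_k-c_1h_k\ge\frac12b_k+c_1h_k$. If $h_k>b_k$, then $|v_k|\le3h_k/\delta$, so $|z_k|\le4h_k/\delta$. In this case $Dv_k\ge b_k-c_1h_k+2c_1h_k$. Thus (14) holds with $c_2=c_1/(\lambda^{-1}+3\delta)$. ∎

*Proof of Theorem 5.2* Choose $\delta$ with $(1+6\delta)/(1-4\delta)\le L/\gamma$. Multiplying (13) by $\gamma/(1-4\delta)$ gives the required constants and only rescales $\lambda$. It therefore suffices to prove (i) and (ii) for (13).

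(i) Use an orthonormal basis. Take $b=0$, $h_2(x)^2=\min\{(x_2)_+,1\}$, and $h_k=0$ for $k\ne2$. Then (12) holds. By (15), the field is tangent to the line $\mathbb Re_1$. Peano's theorem on this line gives a trajectory from $e_1$ with $x_2\equiv0$.

By (14), there is a neighborhood of $e_1$ in which

$$\langle\psi_\lambda(x)-x,e_2\rangle\ge c_2\sqrt{x_2}\qquad\text{whenever }x_2>0.$$

This excludes Hölder exponents above $1/2$. For large $n$, trajectories from $e_1+e_2/n$ stay in this neighborhood during a common time interval, on which they satisfy $x_2(t)\ge(\rho c_2t/2)^2$. By the Arzelà–Ascoli theorem and the continuity of $\psi_\lambda$, a subsequence converges to a trajectory from $e_1$ with the same lower bound. This is a second trajectory.

(ii) Use an infinite orthonormal sequence, and put

$$b=\sum_{k\ge1}2^{-k}e_k,\qquad r_k(x)=\Big(\sum_{j\ge k}x_j^2\Big)^{1/2},\qquad h_k(x)^2=x_k^2\,\big(r_k(x)^{-1/2}-1\big)_+,$$

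with $h_k=0$ when $r_k=0$.

*Step 1: Verification of* (12). Since $x_k^2=r_k^2-r_{k+1}^2$, for $0<\alpha<2$ we have

$$\sum_{k:\,0<r_k\le1}x_k^2r_k^{-\alpha}\le\int_0^1t^{-\alpha/2}\,dt=\frac2{2-\alpha}.\tag{16}$$

Hence $\sum h_k^2\le4/3$.

Consider a line with unit direction $u$. On it, $r_k$ is $1$-Lipschitz, and it vanishes either identically or at no more than one point. The function $h_k^2\le r_k^{3/2}$ is continuous, and it is locally Lipschitz where $r_k>0$. Its derivative is zero where $r_k>1$. Almost everywhere on $\{0<r_k\le1\}$, the absolute value of the derivative is at most

$$2|x_k||u_k|r_k^{-1/2}+\tfrac12x_k^2r_k^{-3/2}.$$

By the Cauchy–Schwarz inequality and (16), these bounds sum to at most $2\sqrt2+2<5$. Integration gives (12).

*Step 2: All distant coordinates increase.* Suppose that a trajectory is not identically $b$. Then $\|x(t)-b\|\ge r>0$ on some interval $I=[t_1-\tau,t_1+\tau]$. Write $r_k(t)=r_k(x(t))$. By Dini's theorem,

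$$r_k(t)\to0\quad\text{uniformly on }I.\tag{17}$$

So there is $k_0$ such that, for all $k\ge k_0$, we have $|x_k|\le c_1h_k$ and $r_k\le1/4$ on $I$. The second bound gives $h_k\ge\frac12|x_k|r_k^{-1/4}$ when $r_k>0$.

Put $c=\rho c_2/2$. Since $b_j>0$, and $r_j\le r_k$ for $j\ge k$, inequality (14) yields

$$\dot x_j>0,\qquad\dot x_j\ge c\,|x_j|\,r_k^{-1/4}\ \text{ whenever }r_k>0,\qquad\text{for }j\ge k\ge k_0.\tag{18}$$

*Step 3: The tails cannot tend to zero.* Fix $k\ge k_0$, and put

$$P(t)^2=\sum_{j\ge k}\big(x_j(t)\big)_+^2,\qquad N(t)^2=\sum_{j\ge k}\big(-x_j(t)\big)_+^2.$$

Both sums are $C^1$ functions of $t$, and $r_k^2=P^2+N^2$. By (18), $P$ is nondecreasing and $N$ is nonincreasing.

Suppose first that $P(t_1)\ge N(t_1)$. For $t>t_1$ we then have $r_k\le2P$. We also have $P>0$: either $P(t_1)>0$, or the whole tail vanishes at $t_1$ and its coordinates become positive immediately afterwards. By (18),

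$$\frac d{dt}P^2\ge2c\,P^2(2P)^{-1/4},\qquad\text{hence}\qquad\frac d{dt}P^{1/4}\ge\frac c8.$$

Thus $r_k(t_1+\tau)\ge(c\tau/8)^4$.

Suppose instead that $N(t_1)>P(t_1)$. Then $N>0$ and $r_k\le2N$ for $t\le t_1$. The same computation gives $\frac d{dt}N^{1/4}\le-c/8$, so $r_k(t_1-\tau)\ge(c\tau/8)^4$.

In both cases $\max_Ir_k\ge(c\tau/8)^4$. This holds for every $k\ge k_0$ and contradicts (17). ∎

**Remark 5.1** For $\lambda<2\gamma/L^2$, the example in (ii) satisfies every hypothesis of [4, Theorem 3.2 and Corollary 3.2]. The exponential estimate proved there holds for each trajectory that exists, and here only the constant one does. The iteration $x^{n+1}=\psi_\lambda(x^n)$ nevertheless converges linearly [4, Theorem 3.3].

Euler polygons of (2) from any point other than the solution have no subsequence converging uniformly on an interval $[0,\tau]$ as the mesh tends to zero. Indeed, such a limit would be a trajectory.

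**Remark 5.2** The proof of (ii) uses only a positive lower bound for $\rho$ on $I$. It therefore also applies to gains $\rho(t,x)$ that are continuous and positive away from the solution.

Well-posedness can be recovered by allowing an arbitrarily small relative error in $\psi_\lambda$.

**Corollary 5.1** *Let $C$ be any nonempty closed convex set. Let $f$ be weakly monotone, strongly pseudo-monotone with modulus $\gamma$, and of Lipschitz type with constant $L$. Let $x^*$ solve the EP, let $0<\lambda<2\gamma/L^2$, and put $\kappa=[1+\lambda(2\gamma-\lambda L^2)]^{-1/2}$.*

*For each $0<\varepsilon<(1-\kappa)/2$, there is a Lipschitz mapping $\tilde\psi:C\to C$ with $\|\tilde\psi(x)-\psi_\lambda(x)\|\le\varepsilon\|x-\psi_\lambda(x)\|$. The system $\dot x=\rho(\tilde\psi(x)-x)$ has a unique global trajectory from each $x_0\in C$, and*

$$\|x(t)-x^*\|\le e^{-\rho(1-\kappa-2\varepsilon)t}\|x_0-x^*\|.$$

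*Proof* By Proposition 3.1, Lemma 3.1 applies to $p(x)=x-\psi_\lambda(x)$. Put $\tilde\psi(x)=P_C(x-A(x))$. The error bound follows because $P_C$ is nonexpansive. Existence and uniqueness follow as in Theorem 5.1, with the Picard–Lindelöf theorem in place of Peano's.

By [4, Proposition 3.1], $\|\psi_\lambda(x)-x^*\|\le\kappa\|x-x^*\|$. Hence $\|\tilde\psi(x)-x^*\|\le(\kappa+2\varepsilon)\|x-x^*\|$. Differentiating $\|x(t)-x^*\|^2$ gives the estimate. ∎

## 6 Conclusions

The proximal mappings of weakly monotone Lipschitz-type bifunctions are exactly the self-mappings with a relatively Hölder displacement. In the unconstrained case, one further angle condition characterizes the systems of strongly monotone bifunctions, and those of regular strongly pseudo-monotone ones.

The Lipschitz-type condition, which suffices for linear convergence of the discrete method in [4], does not guarantee that the continuous model has trajectories. Existence and uniqueness require an additional hypothesis, such as Antipin's, or a modification of the field. The modification in Corollary 5.1 is nonconstructive, and finding a computable one remains open. So does the characterization of $\psi_\lambda$ without weak monotonicity.
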